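# A CUTTING ALGORITHM WITH OPERATOR-DEPENDENT RATES FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS IN SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent split equilibrium and fixed point problem of Oyewole and Mewomo, with demiclosed Bregman quasi-nonexpansive mappings and with Bregman functions that are uniformly smooth and totally convex on bounded sets. We give an algorithm that converges strongly to the Bregman projection of a given point onto the solution set. After $O(n)$ evaluations of the output mapping, its output residual is $O(s_n(L)n^{-1/q})$. Here $s_n(L)$ is the larger of the $n$-th entropy number and Kolmogorov width of the coupling operator $L$, and $q$ is a convexity exponent of the output space. In Hilbert spaces the resulting number of evaluations is optimal, up to absolute constants, for every individual $L$. The bounds count evaluations of the nonlinear mappings, not arithmetic operations.

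**Keywords.** Equilibrium problem; Split feasibility problem; Strong convergence; Entropy numbers; Bregman quasi-nonexpansive mapping.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real reflexive Banach spaces $E_1$ and $E_2$, and let $L:E_1\to E_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Lx\in Q$. Often the two constraints are themselves solution sets, accessible only by evaluating nonlinear mappings.

Write $Fix(T)$ for the fixed point set of a mapping $T$. For $g:C\times C\to\mathbb R$, let $EP(g)$ be the set of $x\in C$ with $g(x,z)\ge0$ for all $z\in C$. Given $\Theta:Q\times Q\to\mathbb R$, $B:Q\to E_2^*$ and $\varphi:Q\to\mathbb R$, let $GMEP$ be the set of $y\in Q$ such that
$$\Theta(y,z)+\langle By,z-y\rangle+\varphi(z)-\varphi(y)\ge0,\quad\forall z\in Q.\tag{1.1}$$
For Bregman quasi-nonexpansive $T:C\to C$ and $S:Q\to Q$, Oyewole and Mewomo [2] studied the problem of finding a point of
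$$\Gamma=\{x\in EP(g)\cap Fix(T):Lx\in GMEP\cap Fix(S)\}.\tag{1.2}$$
Their Theorem 3.9 asserts that a subgradient extragradient iteration converges strongly to the Bregman projection of a point $u$ onto $\Gamma$. It gives no rate. Larger families of constraints were later treated in [3, 4].

Two kinds of rates are available for constraints of this generality. In Hilbert spaces, summing the Fejér inequality for methods such as [5] gives a residual $O(n^{-1/2})$ within $n$ steps. The recent $O(1/n)$ estimate for a proximity function in [6] is of the same order, and mirror descent gives $O(n^{-1/q})$ in $q$-uniformly convex spaces [7]. These estimates depend on $L$ only through its norm. In finite dimensions, the center-of-gravity method of Levin and Newman gives a geometric rate that deteriorates with the dimension; see [7]. Neither kind reflects the usual situation in inverse problems, where $L$ is compact and has infinite rank.

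In this paper we keep the strong convergence conclusion of [2] and add a rate governed by the degree of compactness of $L$. With $O(N)$ evaluations on the input side and $O(n)$ on the output side, our algorithm attains the residuals
$$O(N^{-1/q_1})\quad\text{and}\quad O\big(s_n(L)\,n^{-1/q_2}\big)$$
simultaneously, where $q_i$ is a convexity exponent of $E_i$ (Theorem 3.7). The two budgets are independent.

In Hilbert spaces we determine the optimal number of output evaluations for each $L$ (Corollary 5.2). If the singular values of $L$ are of order $j^{-s}$, residual $\varepsilon$ costs $\varepsilon^{-2/(2s+1)}$ evaluations in place of $\varepsilon^{-2}$. We know of no earlier result of this kind for split problems. The price is that the algorithm stores its cuts, uses approximating subspaces for $L$, and computes a finite-dimensional integral at each step.

We do not use the Bregman–Lipschitz condition of [2]. That paper also requires the Bregman function on $E_2$ to be continuous and injective, which is impossible if $\dim E_2\ge2$. We impose on it instead the hypotheses that [2] imposes on $E_1$.

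Several ingredients are borrowed.

- Log-concave weighted centroids, which interpolate between centroids and mirror descent, occur in the work of Bubeck, Klartag, Lee, Li and Sellke [8].
- Our potential is a variant of the Wills functional [9]. Intrinsic volumes serve as search potentials in [10] and are related to covering numbers in [11].
- Deriving concentration from the Prékopa–Leindler inequality follows Maurey and Bobkov–Ledoux; see [12].
- Switching between constraint and objective steps goes back to Polyak [13], and counting two oracles separately follows Lan [14].
- The linesearch in Lemma 3.1 is adapted from [15].

The key step is to integrate over a finite-dimensional subspace of $E_2$ while minimizing over $E_1$. The costs of the finite-dimensional part and of the remainder then add.

## 2. Preliminaries

Let $E$ be a real reflexive Banach space. The Bregman distance of a differentiable convex $f:E\to\mathbb R$ is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. It satisfies
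$$D_f(z,y)=D_f(z,x)+D_f(x,y)+\langle\nabla f(x)-\nabla f(y),z-x\rangle.\tag{2.1}$$

**Definition 2.1.** We call $f:E\to\mathbb R$ *admissible* if it is a supercoercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.

**Lemma 2.2** (see [16, 17]). *Let $f$ be admissible.*

(i) *$\nabla f$ is injective, and it is bounded and uniformly continuous on bounded sets.*

(ii) *For bounded sequences, $D_f(y_k,x_k)\to0$ implies $\|x_k-y_k\|\to0$.*

(iii) *The sublevel sets of $D_f(\cdot,z)$ and of $D_f(z,\cdot)$ are bounded.*

(iv) *If $X$ is nonempty, closed and convex and $\psi:X\to\mathbb R$ is convex and lower semicontinuous, then $\psi+D_f(\cdot,x)$ has a unique minimizer $y$ on $X$, and*
$$\psi(y)+D_f(y,x)+D_f(z,y)\le\psi(z)+D_f(z,x),\quad\forall z\in X.$$

For $\psi=0$, this minimizer is the Bregman projection $P_X^fx$.

**Lemma 2.3.** *If $E$ carries an admissible function, there are $q\ge2$, $\kappa\ge1$ and a continuous convex $h:E\to\mathbb R$ with*
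$$\|x\|^q\le h(x)\le\kappa\|x\|^q,\qquad h(x)+h(y)-2h\Big(\frac{x+y}2\Big)\ge\|x-y\|^q.\tag{2.2}$$

*Proof.* For $z=(x+y)/2$ we have $f(x)+f(y)-2f(z)=D_f(x,z)+D_f(y,z)$. By Lemma 2.2(ii), $f$ is uniformly convex on the unit ball. A space with a bounded uniformly convex function on its unit ball has an equivalent uniformly convex norm [18]. Pisier's theorem [19] then gives an equivalent norm whose $q$-th power, multiplied by a constant, satisfies (2.2). □

Thus admissibility already forces superreflexivity. One may take $q=\max\{2,r\}$ in $L^r$, $1<r<\infty$, and $q=2$, $h=2\|\cdot\|^2$ in a Hilbert space.

**Definition 2.4.** Let $f$ be admissible. A self-mapping $F$ of a closed convex subset of $E$ is *Bregman quasi-nonexpansive* if $Fix(F)\ne\emptyset$ and, for each $y$ in its domain,
$$Fix(F)\subset H_F(y):=\{z\in E:D_f(z,Fy)\le D_f(z,y)\}.$$
It is *regular* if, in addition, $I-F$ is demiclosed at zero: $y_k\rightharpoonup y$ and $y_k-Fy_k\to0$ imply $Fy=y$. Its *residual* is $\operatorname{res}_F(y)=\operatorname{dist}(y,H_F(y))$.

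If $Fy\ne y$, then (2.1) shows that $H_F(y)$ is a half-space and
$$\operatorname{res}_F(y)=\frac{D_f(y,Fy)}{\|\nabla f(y)-\nabla f(Fy)\|}.\tag{2.3}$$
In Hilbert spaces we always use $f=\frac12\|\cdot\|^2$, so that $\operatorname{res}_F(y)=\frac12\|y-Fy\|$.

**Lemma 2.5.** *Let $F$ be regular. Then $Fix(F)$ is closed and convex. If $y_k\rightharpoonup y$ and $\operatorname{res}_F(y_k)\to0$, then $Fy=y$.*

*Proof.* The set $Fix(F)$ is the intersection of the domain with all the sets $H_F(y)$. By Lemma 2.2(iii), $\{Fy_k\}$ is bounded. Hence (2.3) gives $D_f(y_k,Fy_k)\to0$, so $y_k-Fy_k\to0$. □

Let $\mathbb B_i$ be the closed unit ball of $E_i$. The *entropy number* $e_n(L)$ is the infimum of those $\delta$ for which $2^n$ balls of radius $\delta$ cover $L\mathbb B_1$. The *Kolmogorov width* $d_n(L)$ is the infimum of those $\delta$ for which $L\mathbb B_1\subset V+\delta\mathbb B_2$ for some subspace $V$ with $\dim V\le n$. Put
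$$s_n(L)=\max\{e_n(L),d_n(L)\}.$$
Then $0<s_n(L)\le\|L\|$, and $s_n(L)\to0$ if and only if $L$ is compact.

**Lemma 2.6** ([20, Chapter 3]).

(i) *If $d_n(L)=O(n^{-s})$ with $s>0$, then $e_n(L)=O(n^{-s})$.*

(ii) *In Hilbert spaces, let $\sigma_j=\sup_{\dim W=j}\min_{y\in W,\|y\|=1}\|L^*y\|$ be the singular numbers of $L$, with $\sigma_j=0$ for $j>\dim E_2$. Put $\gamma_k=(\sigma_1\cdots\sigma_k)^{1/k}$. Then $d_n(L)=\sigma_{n+1}$ and, for an absolute constant $c_0$,*
$$\sup_k2^{-n/k}\gamma_k\le e_n(L)\le c_0\sup_k2^{-n/k}\gamma_k.$$

Taking $k=n+1$ shows that $s_n(L)\le2e_n(L)$ in Hilbert spaces.

**Lemma 2.7.** *Let $V$ be a finite-dimensional space with Lebesgue measure.*

(i) (Prékopa–Leindler; see [12].) *If nonnegative measurable functions satisfy $\psi_0(\frac{v+v'}2)^2\ge\psi_1(v)\psi_2(v')$ for all $v,v'$, then $(\int\psi_0)^2\ge\int\psi_1\int\psi_2$.*

(ii) (Grünbaum's inequality; see [21].) *If $\pi$ is a probability measure with log-concave density and $b$ is linear, then $\pi(b\ge\mathbb E_\pi b)\ge1/e$.*

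We use the following conditions from [2].

**Assumption A.** $g(x,x)=0$; $g$ is pseudomonotone, that is, $g(x,y)\ge0$ implies $g(y,x)\le0$; each $g(x,\cdot)$ is convex; and $g$ is jointly weakly sequentially continuous.

**Assumption B.** $\Theta(x,x)=0$; $\Theta(x,y)+\Theta(y,x)\le0$; and $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$. The functions $\Theta(x,\cdot)$ and $\varphi$ are convex and lower semicontinuous, and $B$ is continuous and monotone.

The left side $\widetilde\Theta(y,z)$ of (1.1) then satisfies the conditions imposed on $\Theta$, so the next lemma applies.

**Lemma 2.8** ([17]). *Let $f$ be admissible on $E_2$ and $r>0$. For each $y\in E_2$ there is a unique $K_ry\in Q$ with*
$$r\widetilde\Theta(K_ry,z)+\langle\nabla f(K_ry)-\nabla f(y),z-K_ry\rangle\ge0,\quad\forall z\in Q.$$
*Moreover, $Fix(K_r)=GMEP$, and $D_f(z,K_ry)+D_f(K_ry,y)\le D_f(z,y)$ for $z\in GMEP$.*

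## 3. Main Results

Our **standing assumptions** are as follows.

- The functions $f_1$ and $f_2$ are admissible on $E_1$ and $E_2$.
- Assumptions A and B hold, and $\Gamma\ne\emptyset$.
- $T$ and $S$ are Bregman quasi-nonexpansive.
- With $U=SK_r$, both $I-T$ and $I-U$ are demiclosed at zero.

We write $D_i=D_{f_i}$ and fix $q_i$, $h_i$ as in Lemma 2.3, with a common $\kappa$.

We first express $EP(g)$ as a fixed point set. For $x\in C$, let $y$ minimize $g(x,\cdot)+D_1(\cdot,x)$ on $C$. Let $t$ be the largest of $1,\frac12,\frac14,\dots$ for which $w=x+t(y-x)$ satisfies
$$g(w,x)-g(w,y)\ge\tfrac12D_1(y,x).\tag{3.1}$$
Define $Gx$ to be the Bregman projection of $x$ onto $\{z\in C:g(w,z)\le0\}$.

**Lemma 3.1.** *The mappings $U$ and $G$ are well defined and regular, with $Fix(U)=GMEP\cap Fix(S)$ and $Fix(G)=EP(g)$. In particular, $\Gamma$ is closed and convex.*

*Proof.* For $z\in GMEP\cap Fix(S)$ we have $D_2(z,Uy)\le D_2(z,y)-D_2(K_ry,y)$. Thus $Uy=y$ forces $K_ry=y$, and then $Sy=y$. This proves the assertions about $U$.

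By weak continuity and reflexivity, $g$ is bounded and uniformly continuous on bounded sets. Lemma 2.2(iv) gives
$$g(x,y)+D_1(y,x)+D_1(z,y)\le g(x,z)+D_1(z,x),\quad\forall z\in C.\tag{3.2}$$
In particular $-g(x,y)\ge D_1(y,x)$, so (3.1) holds for small $t$. By pseudomonotonicity, the set onto which we project contains $EP(g)$. Hence every $z\in EP(g)$ is fixed by $G$ and satisfies $D_1(z,Gx)\le D_1(z,x)$.

It remains to show that $x_k\rightharpoonup x$ and $x_k-Gx_k\to0$ imply $x\in EP(g)$. Applied to constant sequences, this also gives $Fix(G)\subset EP(g)$.

Convexity and boundedness of $g$ on bounded sets give an $M$ such that $g(x_k,y_k)\ge-M\|y_k-x_k\|$ whenever $\|y_k-x_k\|\ge1$. For these $k$ we have $D_1(y_k,x_k)\le M\|y_k-x_k\|$, so $\{y_k\}$ is bounded by supercoercivity. Since $0\le(1-t_k)g(w_k,x_k)+t_kg(w_k,y_k)$, (3.1) yields
$$\tfrac12t_kD_1(y_k,x_k)\le g(w_k,x_k)\le g(w_k,x_k)-g(w_k,Gx_k)\to0.$$
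Suppose that $D_1(y_k,x_k)$ stays away from zero along a subsequence. Along it $t_k\to0$, and the failure of (3.1) at $2t_k$ gives $-g(x_k,y_k)\le\frac12D_1(y_k,x_k)+o(1)$, a contradiction. Therefore $y_k-x_k\to0$. Passing to the limit in (3.2) gives $g(x,z)\ge0$ for all $z\in C$. □

Next we define the point at which the mappings will be evaluated. Fix $u\in C$. For each $n\ge1$, choose $\delta_n\le2s_n(L)$ and a subspace $V_n\subset E_2$ with $1\le\dim V_n\le n$ such that
$$L\mathbb B_1\subset V_n+\delta_n\mathbb B_2,\quad\text{and $2^n$ balls of radius $\delta_n$ cover }L\mathbb B_1.\tag{3.3}$$
Given $n$ and $R>0$, put
$$\Phi(x,v)=n\,h_1\Big(\frac{x-u}R\Big)+n\,h_2\Big(\frac{6(L(x-u)-v)}{R\delta_n}\Big),\qquad x\in E_1,\ v\in V_n.$$
Let $X\subset E_1$ be nonempty, bounded, closed and convex. Then $\Phi(\cdot,v)$ has a unique minimizer $x_X(v)$ on $X$. Its minimum $m_X(v)$ is finite and convex in $v$, hence continuous. By (2.2),
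$$nR^{-q_1}\|x_X(v)-x_X(v')\|^{q_1}\le m_X(v)+m_X(v')-2m_X\Big(\frac{v+v'}2\Big),$$
so $x_X$ is continuous. Also, $m_X$ grows like $\|v\|^{q_2}$. We may therefore define the *potential* and the *center* of $X$ by
$$Z(X)=\int_{V_n}e^{-m_X(v)}\,dv,\qquad c(X)=\frac1{Z(X)}\int_{V_n}x_X(v)e^{-m_X(v)}\,dv\in X.$$
Finally, let $R(\rho)=\sup\{\|x-u\|:x\in E_1,\ D_1(x,u)\le\rho\}$.

**Algorithm 3.2.** Cutting algorithm with averaged centers.

**Step 0:** Choose $\rho_0>0$ and positive integers $N_k\to\infty$, $n_k\to\infty$. Set $\rho=\rho_0$ and $k=1$.

**Step 1:** Set $N=N_k$, $n=n_k$, $R=R(\rho)$, $X=\{x\in C:D_1(x,u)\le\rho\}$, and
$$\varepsilon_0=R\min\{N,n\}^{-1/q_1},\qquad\varepsilon_1=RN^{-1/q_1},\qquad\varepsilon_2=R\delta_nn^{-1/q_2}.$$

**Step 2:** While $X\ne\emptyset$, compute $c=c(X)$ and apply the two tests below. Begin with the input test if $N\ge n$ and with the output test otherwise. Omit the second test if the first fails.

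- The *input test* fails if $\operatorname{res}_F(c)>\varepsilon_1$ for some $F\in\{G,T\}$. In that case replace $X$ by $X\cap H_F(c)$.
- The *output test* fails if $\operatorname{res}_U(Lc)>\varepsilon_2$. In that case replace $X$ by $X\cap L^{-1}H_U(Lc)$.
- If both tests are passed, *accept* $c$. With $a=\nabla f_1(c)-\nabla f_1(u)$, replace $X$ by $\{x\in X:\langle a,c-x\rangle\ge\varepsilon_0\|a\|\}$, or by $\emptyset$ if $a=0$.

**Step 3:** If Step 2 accepted no point, double $\rho$. Otherwise let $x_k$ minimize $D_1(\cdot,u)$ among the points just accepted, and increase $k$ by one. Return to Step 1.

**Remark 3.3.** We call one execution of Steps 1 and 2 a *run*. Only the two tests use the nonlinear data $g,T,S,\Theta,B,\varphi$. The subspaces $V_n$ and the numbers $\delta_n$ depend on $L$ alone. Any bounded sequence $\{\delta_n\}$ satisfying (3.3) may be used, in which case it replaces $2s_n(L)$ in Theorem 3.7.

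The next lemma shows that each cut lowers the potential by an amount that does not depend on the shape of $X$.

**Lemma 3.4.** *Let $X'\subset X$ be nonempty, bounded, closed and convex. Put $c=c(X)$ and $c_1=11^{-q_1}/2$.*

(a) *If $\operatorname{dist}(c,X')\ge\varepsilon>0$, then $Z(X')\le\exp\big(-c_1n(\varepsilon/R)^{q_1}\big)Z(X)$.*

(b) *If $\operatorname{dist}(Lc,LX')\ge R\delta_nn^{-1/q_2}$, then $Z(X')\le\frac78Z(X)$.*

*Proof.* In case (a), choose a unit functional $a\in E_1^*$ with $\langle a,c-x'\rangle\ge\varepsilon$ on $X'$. Put
$$q=q_1,\qquad\ell(x)=\frac{n^{1/q}}R\langle a,x\rangle,\qquad b=0,\qquad t=\frac{n^{1/q}\varepsilon}R.$$
In case (b), choose a unit functional $a\in E_2^*$ with $\langle a,Lc-Lx'\rangle\ge R\delta_nn^{-1/q_2}$ on $X'$. Put
$$q=q_2,\qquad b(y)=\frac{6n^{1/q}}{R\delta_n}\langle a,y\rangle,\qquad\ell=b\circ L,\qquad t=6.$$
In both cases $\ell(c)-\ell(x')\ge t$ on $X'$. Set $\xi(x,v)=\ell(x)-b(v)$. By (2.2), for $z,z'\in E_1\times V_n$,
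$$\Phi(z)+\Phi(z')-2\Phi\Big(\frac{z+z'}2\Big)\ge|\xi(z)-\xi(z')|^q.\tag{3.4}$$

Let $\pi$ be the probability measure with log-concave density $e^{-m_X}/Z(X)$, and let $\eta(v)=\xi(x_X(v),v)$. Then $\ell(c)=\mathbb E\eta+\mathbb Eb$. Apply (3.4) to $(x_X(v),v)$ and $(x_{X'}(v),v)$. The first component of their midpoint lies in $X$, so
$$m_{X'}\ge m_X+Y^q,\qquad\text{where }Y=(\eta-\mathbb E\eta+b-\mathbb Eb+t)_+.$$
Consequently,
$$Z(X')/Z(X)\le\mathbb Ee^{-Y^q}.\tag{3.5}$$

We next show that the nonlinear term $\eta$ is concentrated. Applying (3.4) to $(x_X(v),v)$ and $(x_X(v'),v')$ gives
$$m_X(v)+m_X(v')-2m_X\Big(\frac{v+v'}2\Big)\ge|\eta(v)-\eta(v')|^q.$$
Let $A,A'$ be Borel sets with $|\eta(v)-\eta(v')|\ge s$ on $A\times A'$. Lemma 2.7(i), with $\psi_0=e^{-m_X-s^q/2}$, $\psi_1=1_Ae^{-m_X}$ and $\psi_2=1_{A'}e^{-m_X}$, yields $\pi(A)\pi(A')\le e^{-s^q}$. For a median $\mu$ of $\eta$, it follows that
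$$\pi(\eta\ge\mu+s)\le2e^{-s^q},\qquad\pi(\eta\le\mu-s)\le2e^{-s^q}.\tag{3.6}$$
Since $q\ge2$,
$$\mathbb E(\eta-\mu)^2\le1+4\int_1^\infty2se^{-s^2}ds=1+\frac4e<\frac52.$$
Thus $\operatorname{Var}\eta<5/2$ and $|\mathbb E\eta-\mu|<2$.

In case (b), Chebyshev's inequality gives $\pi(\eta\ge\mathbb E\eta-5)\ge9/10$. Together with Lemma 2.7(ii), this gives $\pi(Y\ge1)\ge1/e-1/10>1/4$. Hence $\mathbb Ee^{-Y^q}\le1-\frac14(1-e^{-1})<\frac78$.

In case (a), suppose first that $t\le8$. Then $\mathbb EY\ge t$ and $(\mathbb EY^2)^{1/2}\le10$. With $\beta=\mathbb E\big[\min\{Y,1\}^q\big]\le1$, the inequalities of Jensen and Cauchy–Schwarz give
$$t\le\mathbb E\min\{Y,1\}+\mathbb E[Y1_{\{Y>1\}}]\le\beta^{1/q}+10\beta^{1/2}\le11\beta^{1/q}.$$
Since $1-e^{-s}\ge\frac12\min\{s,1\}$, we obtain $\mathbb Ee^{-Y^q}\le1-\beta/2\le e^{-c_1t^q}$.

If $t>8$, then $Y\ge t/2$ on $\{\eta>\mu-t/4\}$. By (3.6) and $(t/4)^q\ge4$,
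$$\mathbb Ee^{-Y^q}\le3e^{-(t/4)^q}\le e^{-(t/4)^q/2}\le e^{-c_1t^q}.$$
In each case (3.5) completes the proof. □

The total possible decrease of $\log Z$ is linear in $n$.

**Lemma 3.5.** *For nonempty closed convex sets $X,X'\subset u+R\mathbb B_1$,*
$$\log\frac{Z(X)}{Z(X')}\le C_0n,\qquad C_0=\log(8\kappa)+\kappa+\kappa12^{q_2}+18^{q_2}.$$

*Proof.* Write $q=q_2$, $\delta=R\delta_n$ and $J(\lambda)=\int_{V_n}e^{-n(\lambda\|v\|/\delta)^q}dv$. Then $J(\lambda)=\lambda^{-\dim V_n}J(1)$.

Choose $x\in X'$ and, by (3.3), $v_0\in V_n$ with $\|L(x-u)-v_0\|\le\delta$. By (2.2),
$$m_{X'}(v)\le\Phi(x,v)\le\kappa n+\kappa12^qn+\kappa n\big(12\|v-v_0\|/\delta\big)^q.$$
Hence $Z(X')\ge e^{-\kappa(1+12^q)n}J(12\kappa)$.

By (3.3) again, there are at most $2^n$ points $v_i\in V_n$ such that each point of $L(R\mathbb B_1)$ is within $3\delta$ of one of them. If $\|L(x-u)-v_i\|\le3\delta$, then
$$\|L(x-u)-v\|^q\ge2^{-q}\|v-v_i\|^q-(3\delta)^q.$$
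Therefore $m_X(v)\ge\min_in(3\|v-v_i\|/\delta)^q-18^qn$, and $Z(X)\le2^ne^{18^qn}J(3)$. Finally, $J(3)/J(12\kappa)\le(4\kappa)^n$. □

**Lemma 3.6.** *Let $K=1+8C_0+2C_0/c_1$. Every run terminates, and it makes at most $KN$ input tests and at most $Kn$ output tests.*

*Proof.* Consider the cuts that leave $X$ nonempty. By Lemma 3.4, $\log Z(X)$ decreases by at least

- $c_1n/N$ at a failed input test;
- $\log(8/7)\ge1/8$ at a failed output test;
- $c_1n/\min\{N,n\}$ at an acceptance.

By Lemma 3.5, the numbers of such cuts are at most $C_0N/c_1$, $8C_0n$ and $C_0\min\{N,n\}/c_1$, respectively. The only other cut is the one that ends the run.

The test that comes first is made once per cut, hence at most $K\max\{N,n\}$ times. The other test is made only when it fails or the center is accepted, hence at most $K\min\{N,n\}$ times. The order prescribed in Step 2 gives the claim. □

We can now prove the main theorem.

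**Theorem 3.7.** *Under the standing assumptions, let $p=P_\Gamma^{f_1}u$, $\rho_*=\max\{\rho_0,2D_1(p,u)\}$ and $R_*=R(\rho_*)$. Algorithm 3.2 generates an infinite sequence $\{x_k\}\subset C$ with the following properties.*

(i) *$\{x_k\}$ converges strongly to $p$.*

(ii) *For every $k$,*
$$\max\{\operatorname{res}_G(x_k),\operatorname{res}_T(x_k)\}\le\frac{R_*}{N_k^{1/q_1}},\qquad\operatorname{res}_U(Lx_k)\le\frac{2R_*\,s_{n_k}(L)}{n_k^{1/q_2}}.$$

(iii) *A run with index $k$ evaluates each of $G$ and $T$ at most $KN_k$ times and $U$ at most $Kn_k$ times, where $K$ depends only on $q_1,q_2,\kappa$. Altogether, at most $j_*=\log_2(\rho_*/\rho_0)$ runs fail to produce an iterate.*

*In particular, if $N_{k+1}\ge2N_k$ and $n_{k+1}\ge2n_k$ for all $k$, computing $x_1,\dots,x_k$ takes at most $(2+j_*)KN_k$ evaluations of each of $G,T$ and at most $(2+j_*)Kn_k$ evaluations of $U$.*

*Proof.* Consider a run with $\rho\ge D_1(p,u)$. Initially $p\in X$, and a failed test never removes $p$. The run ends with $X=\emptyset$, so $p$ is removed when some center $c$ is accepted. For $a=\nabla f_1(c)-\nabla f_1(u)$ we then have $\langle a,c-p\rangle\le\varepsilon_0\|a\|$. By (2.1),
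$$D_1(c,u)\le D_1(p,u)+\varepsilon_0\|a\|.\tag{3.7}$$
In particular, $\rho$ is doubled only when $\rho<D_1(p,u)$. Thus $\rho\le\rho_*$ and $R\le R_*$ throughout, and at most $j_*$ runs accept no point. With Lemma 3.6, this proves (iii) and shows that the sequence is infinite. Each $x_k$ has passed both tests, which gives (ii).

Let $M$ bound $\|\nabla f_1(x)-\nabla f_1(u)\|$ on $u+R_*\mathbb B_1$. We claim that
$$D_1(x_k,u)\le D_1(p,u)+MR_*\min\{N_k,n_k\}^{-1/q_1}.\tag{3.8}$$
If the run producing $x_k$ has $\rho\ge D_1(p,u)$, this follows from (3.7) and the choice of $x_k$. Otherwise $D_1(x_k,u)\le\rho<D_1(p,u)$.

The sequence $\{x_k\}$ is bounded. By (ii) and Lemmas 2.5 and 3.1, each weak cluster point $\bar x$ belongs to $\Gamma$. Weak lower semicontinuity and (3.8) give $D_1(\bar x,u)\le D_1(p,u)$, so $\bar x=p$. Hence $x_k\rightharpoonup p$. By (2.1),
$$D_1(x_k,p)=D_1(x_k,u)-D_1(p,u)-\langle\nabla f_1(p)-\nabla f_1(u),x_k-p\rangle.$$
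The upper limit of the right side is at most zero by (3.8). Lemma 2.2(ii) now gives $x_k\to p$. □

**Remark 3.8.** The output residual is $o(n_k^{-1/q_2})$ for every compact $L$. By Lemma 2.6(i), it is $O(n_k^{-s-1/q_2})$ if $d_n(L)=O(n^{-s})$. Assumptions A and B were used only to obtain Lemma 3.1. Thus the theorem holds for any regular $G:C\to C$ and $U:E_2\to E_2$ with the required fixed point sets.

## 4. The Application

Let $E_1,E_2$ be Hilbert spaces and $g(x,y)=\langle Ax,y-x\rangle$, where $A:C\to E_1$ is monotone and $\Lambda$-Lipschitz. Then $EP(g)$ is the solution set of the variational inequality for $A$ on $C$. With $\lambda=1/(2\Lambda)$, take for $G$ the extragradient mapping
$$y=P_C(x-\lambda Ax),\qquad Gx=P_C(x-\lambda Ay).$$
It fixes each solution and does not increase the distance to it [22]. Since $\|Gx-y\|\le\frac12\|x-y\|$, we have $\|x-y\|\le2\|x-Gx\|$.

If $x_k\rightharpoonup x$ and $x_k-Gx_k\to0$, the projection inequality for $y_k$ gives $\liminf\langle Ax_k,z-x_k\rangle\ge0$ for $z\in C$. By monotonicity $\langle Az,z-x\rangle\ge0$, and Minty's lemma gives $x\in EP(g)$. Thus $G$ is regular with $Fix(G)=EP(g)$. Theorem 3.7 and Remark 3.8 yield the following.

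**Theorem 4.1.** *In this setting, let the other standing assumptions hold and put $R_*=\max\{\sqrt{2\rho_0},\sqrt2\operatorname{dist}(u,\Gamma)\}$. Then $x_k\to P_\Gamma u$, and*
$$\|x_k-P_C(x_k-\lambda Ax_k)\|\le\frac{4R_*}{\sqrt{N_k}},\qquad\|x_k-Tx_k\|\le\frac{2R_*}{\sqrt{N_k}},$$
$$\|Lx_k-SK_rLx_k\|\le\frac{8R_*\,e_{n_k}(L)}{\sqrt{n_k}}.$$
*The evaluation counts of Theorem 3.7(iii) hold with an absolute constant $K$.*

## 5. The Example

We now show that the rates are sharp. Take $C=E_1$, $Q=E_2$, $u=0$, $T=I$, and let $g,\Theta,B,\varphi$ vanish, so that $U=S$. An *$n$-query method* knows all the data except $S$. It evaluates $S$ at $n$ adaptively chosen points and returns some $x\in E_1$. It may be randomized.

**Theorem 5.1.** *Let $R>0$ and $n\ge1$. In each of the following settings, for every $n$-query method there is a regular $S$ with $\Gamma\cap R\mathbb B_1\ne\emptyset$ for which the stated inequality holds with probability at least $1/2$.*

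(a) *For any nonzero bounded $L$ between Hilbert spaces,*
$$\|Lx-SLx\|\ge c_2R\,e_{2n}(L)/\sqrt n,$$
*where $c_2>0$ is an absolute constant.*

(b) *For $E_1=E_2=\ell_q$ with $2\le q<\infty$, $f_i=\|\cdot\|^q/q$ and $L=\operatorname{diag}(j^{-s})$ with $s>0$,*
$$\operatorname{res}_S(Lx)\ge c(q)R\,n^{-s-1/q},\qquad c(q)>0.$$

*Proof.* Let $w_1,\dots,w_k\in E_2$ be orthonormal vectors in (a) and the first $k$ unit vectors in (b). Write $y_i$ for the corresponding coordinates of $y$. Suppose that $a_1,\dots,a_k>0$ have the following property:
$$\text{each }\omega\in\textstyle\prod_i[-a_i,a_i]\text{ equals }((Lz)_i)_{i\le k}\text{ for some }z\in R\mathbb B_1.\tag{5.1}$$
These data will be chosen at the end. Put
$$\varepsilon=\tfrac16\,2^{-2n/k}(a_1\cdots a_k)^{1/k}.$$
Each interval $[-a_i,a_i]$ contains a nonempty grid of spacing $3\varepsilon$ with at least $2a_i/(3\varepsilon)$ points. The product $\Omega$ of these grids satisfies $|\Omega|\ge2^{2n+2k}$.

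For $\omega\in\Omega$, call $y$ a *hit* if $|y_i-\omega_i|\le\varepsilon$ for all $i\le k$. Otherwise its *label* is $(i,\tau)$, where $i$ is the first index with $|y_i-\omega_i|>\varepsilon$ and $\tau=\operatorname{sign}(y_i-\omega_i)$. Define
$$S_\omega y=\begin{cases}y-\sum_{i\le k}(y_i-\omega_i)w_i,&y\text{ is a hit},\\ y-\varepsilon\tau w_i,&y\text{ has label }(i,\tau).\end{cases}$$
Its fixed point set is $\{y:y_i=\omega_i,\ i\le k\}$, which meets $L(R\mathbb B_1)$ by (5.1). Each altered coordinate moves toward $\omega_i$ without passing it, so $S_\omega$ is Bregman quasi-nonexpansive. If $\|y-S_\omega y\|<\varepsilon$, then $S_\omega y$ is a fixed point. Since the fixed point set is weakly closed, $S_\omega$ is regular.

Fix a deterministic method and regard $Lx$ as its $(n+1)$-th query. Suppose that its first $t$ queries are not hits and have labels $(i_l,\tau_l)$. Put $j_0=1$ and $j_l=\max\{i_1,\dots,i_l\}$.

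The pairs $(j_l,\tau_l)$ determine the labels, by induction on $l$. Indeed, the earlier labels determine the $l$-th query $y$. They also determine $\omega_i$ for $i<j_{l-1}$, because the grid spacing exceeds $2\varepsilon$. If $|y_i-\omega_i|>\varepsilon$ for one of these indices, then $i_l$ is the first such index. Otherwise $i_l=j_l$.

There are at most $2^{t+k-1}$ nondecreasing sequences $(j_l)_{l\le t}$ and $2^t$ sequences of signs. Thus the $(t+1)$-th query has at most $2^{2t+k-1}$ possible values, and each is a hit for at most one $\omega$. The number of $\omega$ for which any hit occurs is therefore at most
$$\sum_{t=0}^n2^{2t+k-1}\le2^{2n+k}\le|\Omega|/2.$$
Averaging over the random choices of the method, we find $\omega$ for which $Lx$ is not a hit with probability at least $1/2$. On this event, $S_\omega$ changes exactly one coordinate of $Lx$, by $\varepsilon$.

(a) For $k>2n$ we have $2^{-2n/k}\gamma_k\le\gamma_{2n}$. Hence Lemma 2.6(ii) provides $k\le2n$ with $2^{-2n/k}\gamma_k\ge e_{2n}(L)/(2c_0)$. For each $j\le k$, choose a $j$-dimensional subspace on which $\|L^*y\|\ge\sigma_j\|y\|/2$.

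The singular value decomposition of $L^*$ restricted to the sum of these subspaces gives orthonormal $w_1,\dots,w_k$ such that the $L^*w_i$ are orthogonal and $\|L^*w_i\|\ge\sigma_i/2$. Taking $z=\sum_i\omega_iL^*w_i/\|L^*w_i\|^2$ verifies (5.1) with $a_i=R\sigma_i/(2\sqrt k)$. Therefore
$$\varepsilon\ge\frac{R\,e_{2n}(L)}{24c_0\sqrt{2n}}.$$

(b) Condition (5.1) holds with $k=n$ and $a_i=Rn^{-s-1/q}$, so $\varepsilon=Rn^{-s-1/q}/24$. For $\phi(t)=|t|^q/q$, both $D_\phi(t,t')$ and $|t-t'|\,|\phi'(t)-\phi'(t')|$ are comparable to $(|t|+|t'|)^{q-2}|t-t'|^2$, with constants depending only on $q$. By (2.3), the residual is at least a positive multiple of $\varepsilon$. □

Part (b) matches the rate in Remark 3.8. Part (a), applied to the identity of an infinite-dimensional Hilbert space with $S_\omega$ in the role of $T$, shows that the input rate $N^{-1/2}$ is also optimal. This special case is classical in essence [7].

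**Corollary 5.2.** *Fix a nonzero bounded operator $L$ between Hilbert spaces and $R,\varepsilon>0$. Let $m$ be the least positive number of evaluations of $U$ with which some method guarantees $\|Lx-ULx\|\le\varepsilon$ for all problems satisfying the standing assumptions and $\operatorname{dist}(u,\Gamma)\le R$. Then, up to absolute constant factors, $m$ equals*
$$\nu(\varepsilon)=\min\{n\ge1:R\,e_n(L)\le\varepsilon\sqrt n\}.$$

*Proof.* One run with $\rho_0=R^2/2$ and $n=64\nu(\varepsilon)$ returns a point with $\|Lx-ULx\|\le8Re_n(L)/\sqrt n\le\varepsilon$. Thus $m\le64K\nu(\varepsilon)$, whatever input accuracy is requested.

Conversely, Theorem 5.1(a) gives $c_2Re_{2m}(L)\le\varepsilon\sqrt m$. For an integer $j\ge\max\{2,c_2^{-2}\}$, it follows that $Re_{jm}(L)\le\varepsilon\sqrt{jm}$. Hence $\nu(\varepsilon)\le jm$. □

For fixed $L$ and $R$, Lemma 2.6(ii) gives the following orders as $\varepsilon\to0$.

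| Operator $L$ | Optimal number of evaluations of $U$ |
|---|---|
| Noncompact | $\varepsilon^{-2}$ |
| $\sigma_j\asymp j^{-s}$ | $\varepsilon^{-2/(2s+1)}$ |
| Volterra integration on $L^2(0,1)$ | $\varepsilon^{-2/3}$ |
| $\sigma_j\asymp e^{-j}$ | $\log^2(1/\varepsilon)$ |
| Finite rank | $\log(1/\varepsilon)$ |

These lower bounds concern the full class of demiclosed quasi-nonexpansive mappings used in [2]. We do not claim them for the subclass of nonexpansive mappings. Nor do we claim that Theorem 3.7 is optimal for every operator between general Banach spaces.
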